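\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\def\RB{\mathbb{R}}
\def\FC{\mathcal{F}}
\def\EC{\mathcal{E}}
\def\MC{\mathcal{M}}
\def\tN{\tilde{N}}
\def\one{\mathbf{1}}

\begin{document}

\title{Optimal scenarios under drift perturbations\\ in It\^o--L\'evy markets with two-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic duality of \O ksendal and Sulem identifies the adjoint process of a utility maximization problem with the density of an optimal scenario, that is, of an optimal martingale measure. It requires that
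\begin{enumerate}
\item[(i)] an optimal scenario exists, and
\item[(ii)] its Girsanov kernel is square integrable.
\end{enumerate}
Their robust problem fixes the noise and perturbs the drift. We ask when (i) and (ii) hold for every bounded predictable drift and every initial wealth. The market has one risky asset, constant volatility, and bounded jumps of both signs with a time-independent law.

In the first part we treat an arbitrary Inada utility. We show that (i) always holds if and only if marginal utility has an infinite integral against the jump measure near both extreme jump sizes.

In the second part we show that (ii) has a different threshold. If there is a Brownian component, and the utility is not logarithmic and has bounded relative risk aversion, then (ii) always holds if and only if both extreme jump sizes are atoms. For pure jump noise of stable-like index $\alpha\in(1,2)$, jump mass of order $\varepsilon^a$ near the extremes, and power utility with risk aversion $\beta\neq1$, the criterion is $a\le\beta$ for (i) and $a\le(2-\alpha)\beta$ for (ii).
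\end{abstract}

\section{Introduction}\label{sec1}

This paper determines, for a class of It\^o--L\'evy markets, when the dynamic duality of \O ksendal and Sulem \cite{OS} survives every bounded perturbation of the drift.

We begin with the objects involved. A utility function is a strictly increasing, strictly concave $C^1$ function $U$ on $(0,\infty)$ with $U'(0):=U'(0^+)=\infty$ and $U'(\infty)=0$. Its conjugate is $V(y)=\sup_{x>0}\{U(x)-xy\}$. The interest rate is zero and the risky asset satisfies
\begin{equation}\label{price}
dS(t)=S(t^-)\Big[b(t)dt+\sigma dB(t)+\int_\RB\gamma(\zeta)\tN(dt,d\zeta)\Big];\quad 0\le t\le T.
\end{equation}
Here $B$ is a Brownian motion and $\tN$ is an independent compensated Poisson random measure with L\'evy measure $\nu$. Let $\MC$ be the set of equivalent local martingale measures. The primal and dual problems are
\begin{equation}\label{problems}
u(x)=\sup_X E[U(X(T))],\qquad v(y)=\inf_{Q\in\MC}E\Big[V\Big(y\frac{dQ}{dP}\Big)\Big],
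\end{equation}
where $X$ runs over the nonnegative self-financing wealth processes with $X(0)=x$. A minimizer $Q$ for $y=u'(x)$ is an \emph{optimal scenario} at $x$.

In \cite{OS}, scenarios are described by densities
$$
dG_\theta(t)=G_\theta(t^-)\Big[\theta_0(t)dB(t)+\int_\RB\theta_1(t,\zeta)\tN(dt,d\zeta)\Big];\quad G_\theta(0)=y.
$$
The kernel $\theta$ belongs to the class $\Theta$ of predictable pairs with $\theta_1>-1$ and
\begin{equation}\label{Theta}
b+\sigma\theta_0+\int_\RB\gamma\theta_1\,d\nu=0,\qquad
E\int_0^T\Big\{\theta_0^2+\int_\RB\theta_1^2\,d\nu\Big\}dt<\infty.
\end{equation}
Their Theorem 2.8 identifies the optimal $G_\theta$ with the adjoint process of the primal problem. The integrability in \eqref{Theta} is a hypothesis of that theorem. Their Remark 2.9 verifies it when $U'$ is bounded above and away from zero, which excludes the Inada conditions, and otherwise leaves it to be checked case by case.

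The robust problem in \cite{OS} replaces $b$ by $b+\mu$ for a predictable $\mu$, and keeps $P$, $\sigma$, $\gamma$ and $\nu$ fixed. The worst $\mu$ is not known in advance. This suggests asking which utilities and which noises have the following properties.
\begin{itemize}
\item[(E)] For every bounded predictable drift $b$ and every $x>0$, an optimal scenario exists.
\item[(E2)] Property (E) holds, and the kernel of the optimal scenario always belongs to $\Theta$.
\end{itemize}
We assume throughout that $\sigma$ is constant, and that $\gamma$ does not depend on time, is bounded and takes both signs.

In Section \ref{sec2} we characterize (E) for every utility function (Theorem \ref{thE}). Let $\ell_1(\zeta)$ and $\ell_2(\zeta)$ be the fractions of wealth left after a jump $\zeta$ to an investor who is as long, respectively as short, as solvency permits. Then (E) is equivalent to
\begin{equation}\label{test}
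\int_{\{\ell_i\le1/2\}}U'(z\,\ell_i(\zeta))\,\nu(d\zeta)=\infty\qquad\text{for all }z>0,\ i=1,2.
\end{equation}

In Section \ref{sec3} we study (E2). For logarithmic utility it is equivalent to (E). For other utilities it depends on the small-scale activity of the noise, which plays no role in \eqref{test}. If $\sigma\ne0$, it forces both extreme jump sizes to be atoms, and this suffices when relative risk aversion is bounded (Theorem \ref{thatoms}). For power-type data we find the exact threshold $a\le(2-\alpha)\beta$ (Theorem \ref{thpower}). It interpolates between noise of finite variation ($\alpha=1$) and noise with a Brownian component ($\alpha=2$).

The mechanism is the hedging demand of Merton \cite{M}. Suppose that the future drift is revealed by the return over a very short interval. A non-logarithmic investor wants a large position during that interval, and only the risk of a nearly ruinous jump limits it. Her scenario then has to put a very large weight on that jump.

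That jumps can prevent the existence of an optimal scenario goes back to \cite[Example 5.1$'$]{KS1}. The role of a binding solvency constraint is well understood for logarithmic utility \cite{GK,KK}, and for power utility in exponential L\'evy models; see \cite{JKM} and \cite[Theorem 6.1]{N}.

For general utility, the strongest result we know is that of Kramkov and Weston \cite[Theorem 5.1]{KW}. It gives existence under a Muckenhoupt condition, two-sided power bounds on $U'(x)/U'(y)$, and $\sigma$-boundedness of ratios of wealth processes. In our markets the last assumption fails as soon as one extreme jump size is not an atom. Condition \eqref{test} covers that case, needs no bound on risk aversion, and is also necessary. We take from \cite{KW} the plan of dominating the dual optimizer by a multiple of the conditional expectation of its terminal value, and \eqref{band} below is an analogue of their Lemma 3.6. They also obtain BMO kernels when all martingales are continuous. We know of no earlier necessary and sufficient condition for the integrability in \eqref{Theta} in markets with jumps.

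\section{Existence of the optimal scenario}\label{sec2}

\subsection{Optimal portfolio, dual optimizer and adjoint process}

The filtration $\{\FC_t\}$ is the usual augmentation of the one generated by $B$ and $N$. We fix $\sigma\in\RB$ and a Borel function $\gamma>-1$ with $\int\gamma^2d\nu<\infty$. We assume that its essential bounds with respect to $\nu$ satisfy
\begin{equation}\label{twosided}
\underline\gamma<0<\overline\gamma<\infty.
\end{equation}
The drift $b$ is bounded and predictable. Write
$$
W(t)=\sigma B(t)+\int_0^t\!\!\int_\RB\gamma(\zeta)\tN(ds,d\zeta),\qquad R(t)=\int_0^tb(s)ds+W(t),
$$
so that $dS=S(t^-)dR$. Put
$$
\pi_1=-1/\underline\gamma,\qquad \pi_2=-1/\overline\gamma,\qquad \bar\pi=\max_i|\pi_i|,\qquad \kappa=1/(2\bar\pi),
$$
$$
\ell_i=1+\pi_i\gamma,\qquad \Gamma_i=\{\ell_i\le1/2\},\qquad n_i(\varepsilon)=\nu(\ell_i\le\varepsilon).
$$
Then $\gamma\le-\kappa$ on $\Gamma_1$, $\gamma\ge\kappa$ on $\Gamma_2$, and $0<\nu(\Gamma_i)<\infty$. We say that the \emph{extreme jumps are atoms} if $n_1(0)>0$ and $n_2(0)>0$.

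Replacing $R$ by $-R$ exchanges the indices $1$ and $2$. It changes neither the wealth processes nor $\MC$. We use this symmetry freely, since $\gamma>-1$ serves only to make $S$ positive.

The abbreviation ``a.e.'' refers to $dt\otimes dP$ or $dt\otimes d\nu\otimes dP$. By the compensation formula, a predictable relation that a.s.\ holds at all points of $N$ holds a.e.

Take $\theta_0=0$ and $\theta_1=c_1b^+\one_{\Gamma_1}+c_2b^-\one_{\Gamma_2}$, where $1/c_i=\int_{\Gamma_i}|\gamma|d\nu$. This kernel defines an element of $\MC$ whose density is bounded away from zero. So $v<\infty$ for every $U$, and Theorem \ref{thKS} applies. From now on $X$ and $Y$ denote the primal and dual optimizers, with $X(0)=x$ and $Y(0)=y=u'(x)$.

The martingale $XY$ has a strictly positive terminal value, so $X$, $Y$ and their left limits are strictly positive. Let $\pi$ be the fraction of $X$ held in the risky asset. Then $1+\pi\gamma>0$ a.e., so we may take $\pi_2\le\pi\le\pi_1$. We have
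$$
X(t)=x\exp\Big(\int_0^t\pi b\,ds\Big)\,\EC\Big(\int\pi\,dW\Big)(t).
$$
Consequently, for any constant $L\ge\exp(\bar\pi\int_0^T|b|dt)$,
\begin{equation}\label{growth}
E[X(T)\mid\FC_t]\le LX(t).
\end{equation}

We need four auxiliary results. The first is the usual first order condition.

\begin{proposition}[Dynamics of the dual optimizer]\label{prdyn}
There are predictable processes $\theta_0$ and $\theta_1>-1$ with $\int_0^T\!\int|\gamma\theta_1|d\nu\,dt<\infty$ a.s.\ such that
\begin{equation}\label{dY}
dY=Y(t^-)\Big[-\pi\psi\,dt+\theta_0dB+\int_\RB\theta_1\tN(dt,d\zeta)\Big],\qquad
\psi:=b+\sigma\theta_0+\int_\RB\gamma\theta_1d\nu.
\end{equation}
Moreover $\psi=0$ a.e.\ on $\{\pi_2<\pi<\pi_1\}$.
\end{proposition}
\dproof
The Doob--Meyer decomposition and Theorem \ref{thPRP} give \eqref{dY} with a predictable increasing process $D$ in place of $\int\pi\psi\,dt$. The function $\gamma\theta_1$ is integrable because $\gamma$ is bounded and lies in $L^2(\nu)$.

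Let $\chi$ be bounded and predictable, and let $X^\chi=\EC(\int\chi\,dR)$. By the product rule, the predictable finite variation part of $X^\chi Y$ has differential
\begin{equation}\label{drift}
X^\chi(t^-)Y(t^-)\,[\chi\psi\,dt-dD].
\end{equation}
For $\chi=\pi$ it vanishes, so $dD=\pi\psi\,dt$. For each rational constant $\chi\in(\pi_2,\pi_1)$ it is nonpositive, so $(\chi-\pi)\psi\le0$ a.e. This gives the last assertion.
\fproof

\begin{proposition}[Pathwise bounds]\label{prband}
Almost surely, for all $t\in[0,T]$,
\begin{align}
&Y(t)\le L\,E[Y(T)\mid\FC_t],\label{dom}\\
&\tfrac12U'(2LX(t))\le Y(t)\le2L\,U'(X(t)/2).\label{band}
\end{align}
\end{proposition}
\dproof
By right continuity it suffices to fix $t$. Put $c=E[X(T)\mid\FC_t]$. Since $Y(T)=U'(X(T))$ and $U'$ decreases, we have $(X(T)-c)(Y(T)-U'(c))\le0$. Conditioning on $\FC_t$ gives $X(t)Y(t)\le c\,E[Y(T)\mid\FC_t]$. Now \eqref{dom} follows from \eqref{growth}.

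By \eqref{growth}, $P(X(T)\le2LX(t)\mid\FC_t)\ge1/2$. Since $Y$ is a supermartingale, this gives the lower bound in \eqref{band}. For the upper bound, note that
$$
X(T)Y(T)\le\tfrac12X(t)Y(T)+U'(X(t)/2)X(T).
$$
Hence $X(t)Y(t)\le\frac12X(t)Y(t)+LX(t)U'(X(t)/2)$.
\fproof

The adjoint process of the primal problem is $p_1(t)=E[U'(X(T))\mid\FC_t]$. We write $dp_1=q_1dB+\int r_1\tN(dt,d\zeta)$. Unlike \cite{OS}, we do not require $U'(X(T))$ to be square integrable.

\begin{proposition}[Optimal scenario and dynamic duality]\label{prequiv}
For given $b$ and $x$ the following are equivalent:
\begin{enumerate}
\item[(i)] an optimal scenario exists;
\item[(ii)] $\psi=0$ a.e.;
\item[(iii)] $b\,p_1+\sigma q_1+\int_\RB\gamma r_1d\nu=0$ a.e.
\end{enumerate}
In this case the optimal scenario $Q$ has density process $Y/y$, and for all $t$
\begin{equation}\label{duality}
p_1(t)=Y(t)=G_\theta(t),\qquad X(t)=E_Q[-V'(G_\theta(T))\mid\FC_t].
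\end{equation}
\end{proposition}
\dproof
(i) $\Rightarrow$ (ii). By uniqueness of the dual optimizer, $Y(T)=y\,dQ/dP$. So $Y$ is a martingale and $YS$ is a local martingale. Formula \eqref{drift} with $\chi=0$ and $\chi=1$ gives $\psi=0$.

(ii) $\Rightarrow$ (iii). The process $Y=G_\theta$ is a local martingale, and by \eqref{dom} it is a martingale. Hence $p_1=Y$, and (iii) is the equation $\psi=0$.

(iii) $\Rightarrow$ (i). By the product rule, $p_1/p_1(0)$ is the density process of some $Q\in\MC$. Therefore $xy=E[X(T)p_1(T)]\le xp_1(0)$. Since also $p_1(0)=E[Y(T)]\le y$, we get $Y(T)=y\,dQ/dP$, and $Q$ is optimal.

The second identity in \eqref{duality} is the martingale property of $XY$.
\fproof

The next estimate drives all our counterexamples. It says that a gain which the optimal scenario expects on ordinary paths must be offset by nearly ruinous jumps. Fix $0<r\le\min(1/2,\kappa/2)$, and put
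$$
\tau=\inf\{t:|X(t)-x|\ge rx\ \text{ or }\ |R(t)|\ge r\},
$$
$$
M(\varepsilon)=\int_{\{\varepsilon<\ell_1\le1/2\}}U'(x\ell_1/4)\,d\nu,\qquad
K(A)=E\Big[\one_A\sum_{t\le T}\Big(\frac{\Delta Y(t)}{Y(t^-)}\Big)^2\Big].
$$

\begin{proposition}[The price of a short-term gain]\label{prshort}
There are positive constants $c_0$ and $C$ with the following properties. The first depends only on $r$ and $\bar\pi$. The second depends only on $U$, $x$, $r$, $L$, $T$ and the noise.

{\bf a)} If $\int_0^t|b|ds\le c_0$ a.s., then $P(\tau\le t)\le Ct$.

{\bf b)} Suppose an optimal scenario exists. For $0\le s<t\le T$, $A\in\FC_s$ and $0\le\varepsilon<1/2$, and with the convention $0\cdot\infty=0$,
\begin{equation}\label{short}
E\big[Y(t)(R(t)-R(s))\one_{A\cap\{\tau>t\}}\big]
\le C\Big(P(\tau\le t)+t+tM(\varepsilon)+\sqrt{t\,n_1(\varepsilon)K(A)}\Big).
\end{equation}
\end{proposition}
\dproof
{\bf a)} Take $c_0=\min(r/2,\bar\pi^{-1}\ln(1+r/2))$. Then $\tau>t$ whenever $|W|<r/2$ and $|\EC(\int\pi\,dW)-1|<r/4$ on $[0,t]$. Both martingales have variance at most $Ct$ at time $t$, because $|\pi|\le\bar\pi$. Apply Doob's inequality.

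{\bf b)} The process $R$ stopped at $\tau$ is a bounded martingale under the optimal scenario. So the left side of \eqref{short} equals
$$
E\big[Y(\tau)(R(s)-R(\tau))\one_{A\cap\{s<\tau\le t\}}\big].
$$
On this event $|R(s)-R(\tau)|\le C$ and $X(\tau^-)\ge x/2$. Also $1+\pi\gamma\ge\min(\ell_1,\ell_2)$. We use \eqref{band} and distinguish four cases, according to the jump at $\tau$.
\begin{itemize}
\item The jump lies in $\Gamma_2$. Then $R(\tau)-R(s)\ge\kappa-2r\ge0$, so the contribution is nonpositive.
\item There is no jump in $\Gamma_1\cup\Gamma_2$. Then $X(\tau)\ge x/4$ and $Y(\tau)\le2LU'(x/8)$. The contribution is at most $CP(\tau\le t)$.
\item The jump has $\varepsilon<\ell_1\le1/2$. Then $Y(\tau)\le2LU'(x\ell_1/4)$. By the compensation formula the contribution is at most $CtM(\varepsilon)$.
\item The jump has $\ell_1\le\varepsilon$. This has probability at most $t\,n_1(\varepsilon)\le t\,\nu(\Gamma_1)$. Moreover
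$$
Y(\tau)\le2LU'(x/4)\big(1+|\Delta Y(\tau)|/Y(\tau^-)\big).
$$
By the Cauchy--Schwarz inequality the contribution is at most $Ct+C\sqrt{t\,n_1(\varepsilon)K(A)}$.
\end{itemize}
\fproof

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thE}
Assume \eqref{twosided}. For any utility function $U$ the following are equivalent:
\begin{enumerate}
\item[(i)] property (E) holds;
\item[(ii)] an optimal scenario exists for every $x>0$ and every deterministic drift of the form $b=b_0\one_{[0,\delta]}$, with $b_0\in\RB$ and $0<\delta\le T$;
\item[(iii)] condition \eqref{test} holds.
\end{enumerate}
In this case $\pi_2<\pi<\pi_1$ a.e., and \eqref{duality} holds, for every bounded predictable drift and every $x>0$.
\end{theorem}
\dproof
(iii) $\Rightarrow$ (i). Apply \eqref{band} at the points of $N$. We obtain
$$
Y(t^-)(1+\theta_1)\ge\tfrac12U'\big(2LX(t^-)(1+\pi\gamma)\big)\quad\text{a.e.}
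$$
On $\{\pi=\pi_i\}$ we have $1+\pi\gamma=\ell_i$, so \eqref{test} gives $\int_{\Gamma_i}(1+\theta_1)d\nu=\infty$ a.e.\ on this set. But that integral is finite a.e., because $\int|\gamma\theta_1|d\nu<\infty$ and $|\gamma|\ge\kappa$ on $\Gamma_i$. Hence $\pi_2<\pi<\pi_1$ a.e. Propositions \ref{prdyn} and \ref{prequiv} now give (i) and \eqref{duality}.

(i) $\Rightarrow$ (ii) is immediate.

(ii) $\Rightarrow$ (iii). Suppose that \eqref{test} fails. By symmetry we may assume that it fails for $i=1$ and some $z$. Take $x=4z$, so that $n_1(0)=0$ and $M(0)<\infty$.

Let $b=(c_0/\delta)\one_{[0,\delta]}$. We can take $L=e^{\bar\pi c_0}$, which does not depend on $\delta$. Apply \eqref{short} with $s=0$, $t=\delta$, $A=\Omega$ and $\varepsilon=0$. By Proposition \ref{prshort}a) the right side tends to $0$ as $\delta\to0$.

On the other hand $R(\delta)=c_0+W(\delta)$. By \eqref{band}, the left side is at least
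$$
\tfrac12c_0\,U'(3Lx)\,P(\tau>\delta)-2L\,U'(x/4)\,E|W(\delta)|.
$$
This has a positive limit. So for small $\delta$ there is no optimal scenario.
\fproof

\begin{corollary}\label{corall}
Under \eqref{twosided}, property (E) holds for every utility function if and only if the extreme jumps are atoms.
\end{corollary}
\dproof
Atoms give \eqref{test}, since $U'(0)=\infty$. If $n_i(0)=0$, choose $\varepsilon_k$ strictly decreasing to $0$ with $n_i(\varepsilon_k)\le2^{-k}$, and a utility function with $U'(\varepsilon_k)=k$. Then the integral in \eqref{test} is finite for $z=1$.
\fproof

\begin{remark}\rm
The restriction $\overline\gamma<\infty$ in \eqref{twosided} loses nothing. If $\overline\gamma=\infty$, short positions are inadmissible. For $b=-1$ it is then optimal to hold cash, so $Y(T)$ is constant. The only candidate scenario is $P$, and $P\notin\MC$. Thus (E) fails for every $U$.
\end{remark}

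\section{Square integrability of the optimal scenario}\label{sec3}

\subsection{Upper and lower bounds for the kernel}

We write $f\asymp g$ when $f/g$ is bounded above and away from zero. We call $U$ \emph{logarithmic} if $zU'(z)$ is constant. Our positive results use the doubling condition
\begin{equation}\label{doubling}
\sup_{z>0}U'(z)/U'(2z)<\infty.
\end{equation}
It holds whenever relative risk aversion is bounded above.

\begin{definition}[Index of the noise]\label{defindex}
The noise has index
\begin{itemize}
\item $\alpha=2$ if $\sigma\ne0$;
\item $\alpha\in(1,2)$ if $\sigma=0$ and $\nu(|\gamma|>w)\asymp w^{-\alpha}$ as $w\to0$;
\item $\alpha=1$ if $\sigma=0$ and $\int|\gamma|d\nu<\infty$.
\end{itemize}
\end{definition}

Let $i=i(t)$ equal $1$ when $\pi(t)\ge0$ and $2$ otherwise. Put $\eta=1-\pi/\pi_i$. Under \eqref{test} we have $0<\eta\le1$ a.e.\ by Theorem \ref{thE}, and we define
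$$
f(t,w)=\frac{U'(X(t^-)(\eta+w))}{U'(X(t^-))},\qquad
m(t)=\int_{\Gamma_i}f(t,\ell_i)\,d\nu,\qquad
J(t)=\theta_0^2+\int_{\Gamma_i^c}\theta_1^2\,d\nu.
$$

\begin{proposition}[Upper bounds]\label{prupper}
Assume \eqref{test} and \eqref{doubling}, and fix a bounded predictable drift. There is a constant $C$, independent of $x$, such that
\begin{equation}\label{up1}
E\int_0^TJ\,dt\le C,\qquad \int_{\Gamma_i}\theta_1^2\,d\nu\le C(1+f(t,0)\,m)\quad\text{a.e.},
\end{equation}
\begin{equation}\label{up2}
m\le C(1+J)^{1/2}\quad\text{a.e.}
\end{equation}
If the noise has index $\alpha$, the exponent $1/2$ in \eqref{up2} can be replaced by $1-1/\alpha$.
\end{proposition}
\dproof
By \eqref{band} and \eqref{doubling}, $Y\asymp U'(X)$. Hence
$$
1+\theta_1\asymp\frac{U'(X(t^-)(1+\pi\gamma))}{U'(X(t^-))}\quad\text{a.e.},\qquad\text{where }1+\pi\gamma=\eta+(1-\eta)\ell_i.
$$
Off $\Gamma_i$ we have $1/2\le1+\pi\gamma\le C$. On $\Gamma_i$ we have $(\eta+\ell_i)/2\le1+\pi\gamma\le\eta+\ell_i$. Therefore
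\begin{equation}\label{thetasize}
1+\theta_1\asymp1\ \text{ off }\Gamma_i,\qquad 1+\theta_1\asymp f(t,\ell_i)\ \text{ on }\Gamma_i,
\end{equation}
and $1+\theta_1$ is bounded away from zero. Since $f(t,\cdot)$ decreases, the second estimate in \eqref{up1} follows.

Since $\psi=0$, It\^o's formula shows that
$$
\ln Y(t)+\int_0^t\Big\{\tfrac12\theta_0^2+\int_\RB(\theta_1-\ln(1+\theta_1))d\nu\Big\}ds
$$
is a local martingale. By \eqref{thetasize} the expression in braces is at least $J/C$. By \eqref{doubling},
$$
\ln\frac{y}{Y(t)}\le C+C\ln^+\frac{X(t)}x\le C+C\,\frac{X(t)}x.
$$
The right side has expectation at most $C+CL$ at every stopping time. Localization and monotone convergence give the first estimate in \eqref{up1}.

On $\Gamma_i$ the function $\gamma$ has constant sign and $|\gamma|\ge\kappa$. So $\psi=0$ and \eqref{thetasize} give
\begin{equation}\label{mbound}
m\le C\Big(1+|\sigma\theta_0|+\int_{\Gamma_i^c}|\gamma\theta_1|\,d\nu\Big).
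\end{equation}
The Cauchy--Schwarz inequality yields \eqref{up2}.

If $\alpha=1$, the right side of \eqref{mbound} is bounded, because $\theta_1$ is bounded off $\Gamma_i$. If $1<\alpha<2$, split the integral at $|\gamma|=w\le1$ to get
$$
\int_{\Gamma_i^c}|\gamma\theta_1|\,d\nu\le Cw^{1-\alpha}+Cw^{1-\alpha/2}J^{1/2}.
$$
Now take $w=(1+J)^{-1/\alpha}$.
\fproof

For the lower bound we build a drift whose future value is announced by a very short increment of the return.

\begin{proposition}[A drift with a non square integrable kernel]\label{prlower}
Assume \eqref{test}. Suppose that $U$ is not logarithmic and that the noise has index $\alpha\in(1,2]$. Suppose also that, for some $i\in\{1,2\}$ and every $z>0$, one can choose $\varepsilon=\varepsilon(\delta)\in(0,1/2)$ so that, as $\delta\to0$,
\begin{equation}\label{fail}
\delta^{1-1/\alpha}\int_{\{\varepsilon<\ell_i\le1/2\}}U'(z\ell_i)\,d\nu\to0,\qquad
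\delta^{1-2/\alpha}\,n_i(\varepsilon)\to0.
\end{equation}
Then there are $x>0$, $b_0\in\RB$, $h\in(0,T/2)$ and $H\in\FC_{T/2}$ such that, for the drift
\begin{equation}\label{signal}
b(t)=b_0\one_H\one_{(T-h,T]}(t),
\end{equation}
the optimal scenario at $x$ satisfies $E\int_0^T\!\int\theta_1^2\,d\nu\,dt=\infty$.
\end{proposition}
\dproof
By symmetry we may take $i=1$.

\medskip\noindent\emph{Step 1: two different marginal values of wealth.}
Since $U$ is not logarithmic, there are $x>0$ and $\lambda>1$ such that $y_0:=U'(x)$ and $y_1:=\lambda U'(\lambda x)$ differ. Put
$$
\Delta=|y_1-y_0|,\qquad U_0(z)=U(z),\qquad U_1(z)=U(\lambda z),
$$
so that $U_j'(x)=y_j$. We tie $b_0$ to $h$ by $\pi_1b_0h=\ln\lambda$. Then $L=\lambda^{\bar\pi/\pi_1}$ serves for all $h$ and $H$. Write $H_1=H$ and $H_0=H^c$.

We claim that $h$ and $r$ can be chosen, independently of $H$, so that the following holds. If $t\le T/2$, $A\in\FC_t$ and $A\subset H_j$, then
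\begin{equation}\label{marginal}
|Y(t)-y_j|\le\Delta/4\quad\text{a.s.\ on }A\cap\{|X(t)-x|\le rx\}.
\end{equation}

On $A$ we have $E[X(T)\mid\FC_t]\le\lambda^jX(t)$. By Jensen's inequality, $E[U(X(T))\mid\FC_t]\le U_j(X(t))$ there. Let $X'$ be a nonnegative wealth process that equals a constant $z$ until time $T-h$. By concavity,
$$
U(X'(T))\le U(X(T))+Y(T)(X'(T)-X(T)).
$$
Hence, on $A$,
\begin{equation}\label{supergrad}
E[U(X'(T))\mid\FC_t]\le U_j(X(t))+Y(t)(z-X(t)).
\end{equation}

For $j=0$ take $X'\equiv z$, so that the left side is $U_0(z)$.

For $j=1$ let $X'$ hold a constant fraction $\chi\in(0,\pi_1)$ in the risky asset from time $T-h$ on, and switch to cash if it falls below $z/2$. Then $X'\ge z(1-\chi/\pi_1)/2$. On $H$, the value $X'(T)$ is a function of the increments of $W$ after $T-h$. So the left side of \eqref{supergrad} is a constant on $A$, and this constant does not depend on $H$, $A$ or $t$. As $h\to0$, that function converges in probability to $z\lambda^{\chi/\pi_1}$. Fix $\iota>0$. By Fatou's lemma the constant is at least $U_1(z)-\iota$, if we take first $\chi$ close to $\pi_1$ and then $h$ small.

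Choose $x^-<x<x^+$ so that the difference quotients of $U_j$ between $x$ and $x^\pm$ are within $\Delta/8$ of $y_j$, for $j=0,1$. We have shown that, for small $h$,
$$
U_j(x^\pm)-\iota\le U_j(X(t))+Y(t)(x^\pm-X(t))\quad\text{on }A.
$$
For small $\iota$ and $r$, these two inequalities give \eqref{marginal}. From now on $x$, $h$, $b_0$ and $r\le\min(1/2,\kappa/2)$ are fixed.

\medskip\noindent\emph{Step 2: the size of a short increment.}
For large $w$ we have
$$
\tfrac12\sigma^2w^2+\int_\RB(1-\cos w\gamma)\,d\nu\ge cw^\alpha
$$
with some $c>0$. This is clear if $\sigma\ne0$. Otherwise Definition \ref{defindex} provides a constant $k_0>1$ with $\nu(1/k_0<w|\gamma|\le1)\ge c'w^\alpha$, and the bound follows.

The modulus of the characteristic function of $W(\delta)$ at $w$ is therefore at most $\exp(-c\delta w^\alpha)$. It is also at least $1-wE|W(\delta)|$. Taking $w=\delta^{-1/\alpha}$ and using $E[W(\delta)]=0$, we get for small $\delta$, with a new $c>0$,
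\begin{equation}\label{modulus}
E[W(\delta)^+]=E[W(\delta)^-]\ge c\,\delta^{1/\alpha}.
\end{equation}

\medskip\noindent\emph{Step 3: the event $H$.}
Let $T/4\ge\delta_1>\delta_2>\cdots$ be small numbers, to be chosen below. Choose $A_k\in\FC_{\delta_k}$ with $P(A_k)=3^{-k}$, and put $\Omega_k=A_k\setminus\bigcup_{j>k}A_j$. These events are disjoint, $\Omega_k\in\FC_{\delta_k}$, and $P(\Omega_k)\ge3^{-k}/2$. Let $\xi_k=W(2\delta_k)-W(\delta_k)$, which is independent of $\Omega_k$. Define
$$
H=\bigcup_k\big(\Omega_k\cap\{\xi_k>0\}\big)\ \text{ if }y_1>y_0,\qquad
H=\bigcup_k\big(\Omega_k\cap\{\xi_k\le0\}\big)\ \text{ if }y_1<y_0.
$$
For the drift \eqref{signal} an optimal scenario exists, by Theorem \ref{thE}. The constants below depend neither on $k$ nor on the sequence $(\delta_j)$.

Put $y^+=\max(y_0,y_1)-\Delta/4$ and $y^-=\min(y_0,y_1)+\Delta/4$, so that $y^+-y^-=\Delta/2$. By \eqref{marginal} with $t=2\delta_k$,
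$$
Y(2\delta_k)\,\xi_k\ge y^+\xi_k^+-y^-\xi_k^-\quad\text{on }\Omega_k\cap\{\tau>2\delta_k\}.
$$
The drift vanishes on $[0,T/2]$. So $R=W$ there, and $P(\tau\le2\delta_k)\le C\delta_k$ by Proposition \ref{prshort}a). Since $E[\xi_k^2]\le C\delta_k$, the Cauchy--Schwarz inequality gives $E[\xi_k^+\one_{\{\tau\le2\delta_k\}}]\le C\delta_k$. Together with \eqref{modulus} this yields
$$
E\big[Y(2\delta_k)\,\xi_k\one_{\Omega_k\cap\{\tau>2\delta_k\}}\big]\ge c\,3^{-k}\delta_k^{1/\alpha}-C\delta_k.
$$

Now apply \eqref{short} with $s=\delta_k$, $t=2\delta_k$ and $A=\Omega_k$. Take $\varepsilon_k=\varepsilon(\delta_k)$ from \eqref{fail} with $z=x/4$. After division by $\delta_k^{1/\alpha}$ we obtain
$$
c\,3^{-k}\le C\Big(\delta_k^{1-1/\alpha}(1+M(\varepsilon_k))+\sqrt{\delta_k^{1-2/\alpha}\,n_1(\varepsilon_k)\,K(\Omega_k)}\Big).
$$
By \eqref{fail} we can choose each $\delta_k$ so small that this inequality forces $K(\Omega_k)\ge1$. Then
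$$
E\int_0^T\!\!\int_\RB\theta_1^2\,d\nu\,dt=K(\Omega)\ge\sum_kK(\Omega_k)=\infty.
$$
\fproof

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thatoms}
Assume \eqref{twosided}.

\noindent{\bf a)} If $U$ is logarithmic, then (E2) is equivalent to \eqref{test}.

\noindent{\bf b)} If $U$ satisfies \eqref{doubling} and the extreme jumps are atoms, then (E2) holds. For each drift, the expectation in \eqref{Theta} is bounded uniformly in $x$.

\noindent{\bf c)} If $\sigma\ne0$, $U$ is not logarithmic and (E2) holds, then the extreme jumps are atoms.

\noindent In particular, if $\sigma\ne0$ and $U$ is not logarithmic and satisfies \eqref{doubling}, then (E2) holds if and only if the extreme jumps are atoms.
\end{theorem}
\dproof
{\bf a)} Condition \eqref{test} is necessary by Theorem \ref{thE}. Assume that it holds. The martingale $XY$ is constant, so $\theta_0=-\pi\sigma$ and $1+\theta_1=1/(1+\pi\gamma)$. The equation $\psi=0$ becomes
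$$
b=\pi\Big(\sigma^2+\int_\RB\frac{\gamma^2}{1+\pi\gamma}\,d\nu\Big).
$$
By \eqref{test} and monotone convergence, the modulus of the right side tends to infinity as $\pi\to\pi_i$. Since $b$ is bounded, $\pi$ stays in a compact subset of $(\pi_2,\pi_1)$. Hence $\theta_0$ is bounded and $|\theta_1|\le C|\gamma|$.

{\bf b)} Condition \eqref{test} holds, and $m\ge n_i(0)f(t,0)$. By Proposition \ref{prupper},
$$
\int_{\Gamma_i}\theta_1^2\,d\nu\le C(1+m^2)\le C(1+J),\qquad E\int_0^TJ\,dt\le C.
$$

{\bf c)} Condition \eqref{test} holds by Theorem \ref{thE}. Suppose that $n_i(0)=0$. The integral in \eqref{fail} is finite for each $\varepsilon>0$. So we can let $\varepsilon(\delta)\to0$ slowly enough for the first condition in \eqref{fail} to hold with $\alpha=2$. The second condition reads $n_i(\varepsilon)\to0$, which is true. Proposition \ref{prlower} now contradicts (E2).
\fproof

\begin{theorem}\label{thpower}
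Assume \eqref{twosided}, and let the noise have index $\alpha\in[1,2]$. Suppose that $U$ is not logarithmic, and that
$$
U'(z)\asymp z^{-\beta}\ \text{ on }(0,\infty),\qquad n_i(\varepsilon)\asymp\varepsilon^{a_i}\ \text{ on }(0,1/2],
$$
with $\beta>0$ and $a_1,a_2\ge0$. Put $a=\max(a_1,a_2)$. Then
$$
\text{\rm(E)}\iff a\le\beta,\qquad\qquad \text{\rm(E2)}\iff a\le(2-\alpha)\beta.
$$
\end{theorem}
\dproof
The integral in \eqref{test} diverges exactly when $\int_0^{1/2}\varepsilon^{-\beta-1}n_i(\varepsilon)d\varepsilon=\infty$, that is, when $a_i\le\beta$. This proves the first equivalence. For the second we may therefore assume $a\le\beta$. Note that \eqref{doubling} holds and that $f(t,w)\asymp(\eta+w)^{-\beta}$.

The case $\alpha=2$ is Theorem \ref{thatoms}, because $a=0$ means that the extreme jumps are atoms.

If $\alpha=1$, Proposition \ref{prupper} gives $m\le C$. By \eqref{test}, $\int_{\Gamma_i}(\eta+\ell_i)^{-\beta}d\nu\to\infty$ as $\eta\to0$. So $\eta$ is bounded away from zero and $f(t,0)$ is bounded. Now \eqref{up1} gives (E2).

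Let $1<\alpha<2$, and suppose first that $a\le(2-\alpha)\beta$. Since $\eta\le1$,
$$
m\ge c\,\eta^{-\beta}n_i(\eta/2)\ge c\,\eta^{a-\beta}\ge c\,\eta^{-(\alpha-1)\beta}.
$$
Hence $f(t,0)\le Cm^{1/(\alpha-1)}$. Proposition \ref{prupper} then gives
$$
f(t,0)\,m\le Cm^{\alpha/(\alpha-1)}\le C(1+J),
$$
and (E2) follows from \eqref{up1}.

Finally let $1<\alpha<2$ and $(2-\alpha)\beta<a\le\beta$. Choose $i$ with $a_i=a$. A dyadic decomposition shows that, for small $\varepsilon$, the integral in \eqref{fail} is at most $C_z\,\varepsilon^{a-\beta}\ln(1/\varepsilon)$. So \eqref{fail} holds with $\varepsilon=\delta^s$ as soon as
$$
s(\beta-a)<1-1/\alpha\qquad\text{and}\qquad sa>2/\alpha-1.
$$
Such an $s>0$ exists if $(\beta-a)(2-\alpha)<a(\alpha-1)$, which is the inequality $(2-\alpha)\beta<a$. By Proposition \ref{prlower}, (E2) fails.
\fproof

\begin{remark}\rm
For power utility, the second threshold cannot be seen with a constant drift. The optimal fraction is then constant and $1+\theta_1=(1+\pi\gamma)^{-\beta}$; see \cite{N}. Under \eqref{test} the fraction is interior, so the kernel belongs to $\Theta$. Proposition \ref{prlower} shows that a random drift with only two values is enough to change this.
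\end{remark}

\begin{remark}\rm
We have not treated markets whose jumps all have one sign. Theorem \ref{thE} covers every noise satisfying \eqref{twosided}. Theorem \ref{thpower} covers only the three regimes of Definition \ref{defindex}.
\end{remark}

\subsection{Robust duality and examples}

Property (E2) removes the integrability hypothesis from the passage between the robust primal and dual problems in \cite[Theorem 3.5(i)]{OS}, when the perturbations are bounded. Fix a bounded predictable drift $b$, a set $\mathbb M$ of bounded predictable processes and a continuous penalty $\rho\ge0$. Let $u_\mu$ and $\Theta_\mu$ refer to the drift $b+\mu$.

\begin{corollary}
Assume \eqref{twosided} and (E2). Suppose that $\hat\mu$ minimizes $u_\mu(x)+E\int_0^T\rho(\mu)dt$ over $\mathbb M$. Put $y=u_{\hat\mu}'(x)$, and let $\hat\theta$ be the kernel of the optimal scenario for the drift $b+\hat\mu$. Then \eqref{duality} holds, and $(\hat\theta,\hat\mu)$ minimizes
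$$
E\Big[V(G_\theta(T))+\int_0^T\rho(\mu(t))\,dt\Big]\quad\text{over }\mu\in\mathbb M,\ \theta\in\Theta_\mu.
$$
\end{corollary}
\dproof
For $\theta\in\Theta_\mu$, the definition of $V$ gives $u_\mu(x)\le E[V(G_\theta(T))]+xy$. By (E2) we have $\hat\theta\in\Theta_{\hat\mu}$, and by Theorem \ref{thKS} equality holds at $(\hat\theta,\hat\mu)$. Add the penalty and use the minimality of $\hat\mu$.
\fproof

\begin{example}\rm
Let $\gamma(\zeta)=\zeta$, and let $\nu$ be Lebesgue measure on $[-1/2,1/2]$. Condition \eqref{test} becomes $\int_0^{1/2}U'(zw)dw=\infty$. So, for an arbitrary utility function, (E) holds if and only if $U(0^+)=-\infty$.

Now take $U'(z)=z^{-\beta}$. Then (E) holds exactly for $\beta\ge1$. If $\sigma=0$, the same is true of (E2). If $\sigma\ne0$, however small, (E2) holds only for $\beta=1$.
\end{example}

\begin{example}\rm
Let $\sigma=0$, $\gamma(\zeta)=\zeta$ and $\nu(d\zeta)=|\zeta|^{-1-\alpha}\one_{\{|\zeta|\le1/2\}}d\zeta$, with $1<\alpha<2$. Here $a=1$. For $U'(z)=z^{-\beta}$, property (E) holds exactly for $\beta\ge1$. Property (E2) holds exactly for
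$$
\beta\in\{1\}\cup\Big[\frac1{2-\alpha},\infty\Big).
$$
\end{example}

\appendix
\section{Results quoted from the literature}

\begin{theorem}[Duality, \cite{KS1} and {\cite[Theorem 2]{KS2}}]\label{thKS}
Suppose that $\MC\ne\emptyset$ and that $v(y)<\infty$ for all $y>0$. Then $u$ is finite and continuously differentiable. For $x>0$ and $y=u'(x)$ there exist an optimal wealth process $X$ and a c\`adl\`ag process $Y\ge0$ with $Y(0)=y$ such that
\begin{itemize}
\item $X'Y$ is a supermartingale for every nonnegative wealth process $X'$;
\item $XY$ is a martingale and $Y(T)=U'(X(T))$;
\item $E[V(Y(T))]=v(y)=u(x)-xy$.
\end{itemize}
Among the terminal values of nonnegative processes that start at $y$ and have the first property, $Y(T)$ is the unique minimizer of $E[V(\cdot)]$.
\end{theorem}

\begin{theorem}[Martingale representation, {\cite[Theorem III.4.34]{JS}}]\label{thPRP}
In the filtration of $B$ and $N$, every local martingale that starts at zero has the form $\int\phi_0\,dB+\int\!\!\int\phi_1\,\tN(dt,d\zeta)$. Here $\phi_0$ and $\phi_1$ are predictable, and
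$$
\int_0^T\Big\{\phi_0^2+\int_\RB\min(\phi_1^2,|\phi_1|)\,d\nu\Big\}dt<\infty\quad\text{a.s.}
$$
\end{theorem}

\begin{thebibliography}{99}

\bibitem{GK} T. Goll and J. Kallsen: A complete explicit solution to the log-optimal portfolio problem. Ann. Appl. Probab. 13 (2003), 774--799.

\bibitem{JS} J. Jacod and A. N. Shiryaev: Limit Theorems for Stochastic Processes. Second edition, Springer, 2003.

\bibitem{JKM} M. Jeanblanc, S. Kl\"oppel and Y. Miyahara: Minimal $f^q$-martingale measures for exponential L\'evy processes. Ann. Appl. Probab. 17 (2007), 1615--1638.

\bibitem{KK} I. Karatzas and C. Kardaras: The num\'eraire portfolio in semimartingale financial models. Finance Stoch. 11 (2007), 447--493.

\bibitem{KS1} D. Kramkov and W. Schachermayer: The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Ann. Appl. Probab. 9 (1999), 904--950.

\bibitem{KS2} D. Kramkov and W. Schachermayer: Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. Ann. Appl. Probab. 13 (2003), 1504--1516.

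\bibitem{KW} D. Kramkov and K. Weston: Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure. Stochastic Process. Appl. 126 (2016), 2615--2633. arXiv:1507.05865.

\bibitem{M} R. C. Merton: An intertemporal capital asset pricing model. Econometrica 41 (1973), 867--887.

\bibitem{N} M. Nutz: Power utility maximization in constrained exponential L\'evy models. Math. Finance 22 (2012), 690--709. arXiv:0912.1885.

\bibitem{OS} B. \O ksendal and A. Sulem: Dynamic robust duality in utility maximization. Appl. Math. Optim. 75 (2017), 117--147. arXiv:1304.5040. Numbering refers to the version of 24 August 2015.

\end{thebibliography}

\end{document}
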